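# A Sharp Approximation Threshold for Sparse Mean–Variance Portfolio Optimization with Transaction Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao & Zhang (2026) treat $K$-sparse transaction cost optimization (TCO) by an exact penalty and prove linear convergence to a critical point. We determine how strong a global guarantee any efficient method can have once their objective includes a variance term. Fix a bound $L>0$ on the diagonal of the risk matrix and a weight $\lambda>0$ on the $\ell_1$ transaction cost. Unless $\mathrm P=\mathrm{NP}$, the smallest worst-case additive error achievable in polynomial time is
$$(1+o(1))\sqrt{\frac{32L\lambda}{27K}}\qquad\text{as }K\to\infty .$$
Without transaction costs, error $O(L/K)$ is classical, so the costs change the exponent. The lower bound holds even when the current portfolio is $K$-sparse, and it carries over to the exact penalty problem. A matching algorithm rounds the solution of one convex program. We also find the sharp threshold when $\lfloor\kappa K^a\rfloor$ extra holdings are allowed, for $0\le a<1$. For the logarithmic TCO objective with price relatives in $[1-R,1+R]$, where $2\lambda<R<1$, we locate the threshold without extra holdings up to a factor $(1+R)/(1-R)$.

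## 1. Introduction

An investor who rebalances often must weigh predicted return against the cost of trading. The TCO framework of Li et al. (2017) does this by adding the $\ell_1$ distance from the current holdings to the negative expected log return. Yao & Zhang (2026) use a linear return and allow at most $K$ assets. They move this constraint into an exact difference of convex (DC) penalty, and show that a proximal subgradient algorithm (PSGA) converges R-linearly to a critical point.

Such a guarantee leaves the objective value uncontrolled. For example, let the current portfolio be uniform on $K$ assets of predicted return $0$, and let another asset have predicted return $1$. For cost weight $\lambda<1/2$, the current portfolio is a strict local minimizer with error $1-2\lambda$, however large $K$ is. It is therefore natural to ask for the best global guarantee that an efficient method can give.

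For a purely linear return, enumeration solves the problem exactly (Section 2.2). The question becomes substantial when the objective accounts for risk, through a variance term or through the logarithm in the original TCO model. The holding limit then creates a conflict. An efficient algorithm may be unable to find a small hedged portfolio and must diversify instead. Each asset used for diversification displaces an existing holding, which has to be sold at a cost. Using $t$ assets in this way loses about $L/t+\lambda t/K$, which is at best of order $K^{-1/2}$. We prove that this loss is unavoidable and determine its constant. Our contributions are the following.

- **A lower bound.** For the mean–variance objective with fixed $L,\lambda>0$, beating the error $\sqrt{32L\lambda/(27K)}$ by any constant factor for all large $K$ is NP-hard. This limits PSGA with any polynomial-time scheme of restarts, acceleration or learned parameters.
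- **A matching algorithm.** A deterministic polynomial-time method attains this error asymptotically. Its guarantee does not depend on the number of assets, or on the rank or conditioning of the risk matrix.
- **The value of extra holdings.** Both bounds extend, with matching constants, to $j=\lfloor\kappa K^a\rfloor$ extra holdings with $a<1$. For fixed $L$ and $\lambda$, the threshold has order $1/(\sqrt K+j)$.

Section 2 discusses earlier work. Section 3 states the threshold and constructs the hard markets. Section 4 gives the algorithm, and Section 5 concludes. The proofs are in Appendix A.

## 2. Related Works

### 2.1. Sparse Portfolio Selection without Transaction Cost

For a convex quadratic on the simplex whose matrix has diagonal at most $L$, Maurey's sampling argument (Pisier, 1981) and the Frank–Wolfe method (Clarkson, 2010; Jaggi, 2011) produce a $K$-sparse point with error $O(L/K)$. The matching lower bounds of Jaggi (2011) and Mirrokni et al. (2017) compare sparse points with the dense optimum. Our benchmark is the best $K$-sparse portfolio, so the obstruction we study is computational.

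Cardinality-constrained quadratic programming is NP-hard (Bienstock, 1996), and Gondauri (2026) studies its complexity in one-factor portfolio models. Ito et al. (2018) prove a computational lower bound for online portfolios with a cardinality constraint. The closest work on the hardness side is Foster et al. (2015). Building on Lund & Yannakakis (1994), they use two-prover games to show that sparse regression stays hard when both sparsity and accuracy are relaxed. Our Lemma 3.5 is a reduction of that type. Because of the Frank–Wolfe bound, however, no cost-free reduction can give a gap beyond $O(L/K)$ in our normalization unless $\mathrm P=\mathrm{NP}$.

On the algorithmic side, Askari et al. (2021) round a convex relaxation using a number of extra coordinates that grows with the rank of the data. Our algorithm borrows the perspective term $w^2/\pi$ (Günlük & Linderoth, 2010), the null-space walk of Beck & Fiala (1981), and the endpoint argument of pipage rounding (Ageev & Sviridenko, 2004).

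### 2.2. Sparse Transaction Cost Optimization

Let $\Delta_m$ be the probability simplex, let $\Omega_K=\{\mathbf w\in\Delta_m:\|\mathbf w\|_0\le K\}$, and let $\hat{\mathbf w}\in\Delta_m$ be the current portfolio. We study
$$f_K^*=\min_{\mathbf w\in\Omega_K}f(\mathbf w),\qquad f(\mathbf w)=g(\mathbf w)+\lambda\|\mathbf w-\hat{\mathbf w}\|_1. \tag{1}$$
Throughout, $\mu=2\lambda$. Since purchases equal sales,
$$\lambda\|\mathbf w-\hat{\mathbf w}\|_1=\mu\sum_i(w_i-\hat w_i)_+=\mu\sum_i(\hat w_i-w_i)_+. \tag{2}$$
Plain sampling does not control this term. Indeed, $K$ draws from $K$ equal holdings miss about a $1/e$ fraction of them, at a cost of order $\lambda$.

Yao & Zhang (2026) take $g(\mathbf w)=-\mathbf q^\top\mathbf w$. Following Gotoh et al. (2018), they minimize
$$f_c(\mathbf w)=f(\mathbf w)+c\,(1-\|\mathbf w\|_{(K)}) \tag{3}$$
over $\Delta_m$, where $\|\mathbf w\|_{(K)}$ is the sum of the $K$ largest entries. They prove exactness for $c>2\sqrt2L_f$, where $L_f$ is the Euclidean Lipschitz constant of $f$. That proof applies to any Lipschitz $g$.

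Although they describe the linear model as NP-hard, it can be solved directly. In an optimal portfolio, all purchases can be redirected to a held asset $k$ with the largest $q_k$. Then $w_i\le\hat w_i$ for $i\ne k$, and
$$f(\mathbf w)=-q_k+\mu(1-\hat w_k)-\sum_{i\ne k}w_i(q_i-q_k+\mu).$$
It therefore suffices to try each $k$ and keep up to $K-1$ other assets with the largest positive scores $\hat w_i(q_i-q_k+\mu)$. This is why our lower bound needs a curved $g$.

## 3. The Approximation Threshold for Sparse Transaction Cost Optimization

### 3.1. Models and Main Results

We consider the mean–variance loss
$$g(\mathbf w)=-\mathbf q^\top\mathbf w+\mathbf w^\top\Sigma\mathbf w,\qquad \Sigma\succeq0,\quad \Sigma_{ii}\le L, \tag{4}$$
and the logarithmic loss
$$g(\mathbf w)=-\mathbb E\log(\mathbf x^\top\mathbf w),\qquad \mathbf x\in[1-R,1+R]^m,\quad 0<R<1. \tag{5}$$
All data are rational, and distributions are given as finite lists of scenarios. The integer $K\le m$ is part of the input.

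**Definition 3.1.** An *allowance* is a function $j=j(K)=\lfloor\kappa K^a\rfloor$ with fixed rational $\kappa\ge0$ and $0\le a<1$. An algorithm has *error $e$ with allowance $j$* if it returns $\mathbf w\in\Omega_{K+j}$ satisfying $f(\mathbf w)\le f_K^*+e$.

The case $j=0$ is problem (1) itself. The threshold will be
$$\mathcal E_L(K,j)=\max_{0\le\beta\le1}\left\{2(1-\beta)\sqrt{\frac{L\mu\beta}{K}}-\frac{\mu\beta j}{K}\right\}. \tag{6}$$
For $L,\lambda>0$, Appendix A.1 gives the closed form
$$\mathcal E_L(K,j)=\frac{L(4u-j)}{3u^2},\qquad u=\frac{j+\sqrt{j^2+6LK/\lambda}}2. \tag{7}$$
In particular, $\mathcal E_L(K,0)=\sqrt{32L\lambda/(27K)}$, while $\mathcal E_L(K,j)\sim L/j$ when $j/\sqrt K\to\infty$.

**Theorem 3.2.** *Fix rational $L,\lambda>0$, an allowance $j$, and $\delta\in(0,1)$. For problem (1) with loss (4), the following hold.*

*(i) For some $K_0$, a deterministic polynomial-time algorithm has error $(1+\delta)\mathcal E_L(K,j)$ on all instances with $K\ge K_0$.*

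*(ii) If, for some $K_0$, a deterministic polynomial-time algorithm has error $(1-\delta)\mathcal E_L(K,j)$ on all instances with $K\ge K_0$ and $\hat{\mathbf w}\in\Omega_K$, then $\mathrm P=\mathrm{NP}$.*

When $j\gg\sqrt K$, the threshold is the error that cost-free sampling attains with only $j$ assets. In the worst case, the original $K$ positions are thus entirely taken up by avoiding transaction costs.

**Theorem 3.3.** *Fix rational $\lambda,R$ with $0<2\lambda<R<1$, an allowance $j$, and $\delta\in(0,1)$. For loss (5), statement (i) holds with $L=R^2/(2(1-R)^2)$, and statement (ii) holds with $L=R^2/(2(1+R)^2)$.*

For $j=0$, the two bounds in Theorem 3.3 are $\frac{4R}{1\mp R}\sqrt{\lambda/(27K)}$. The lower bounds also survive the DC reformulation.

**Corollary 3.4.** *If $c\ge\sqrt2L_f$, then $\min_{\Delta_m}f_c=f_K^*$. The lower bounds of Theorems 3.2 and 3.3 with $j=0$ also hold for the additive error in minimizing $f_c$ over $\Delta_m$.*

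These three statements are proved in Appendix A.7.

### 3.2. Construction of the Hard Markets

We first need a family of assets in which a small perfect hedge is hard to detect.

**Lemma 3.5.** *Fix rational $\epsilon\in(0,1/10]$ and $M\ge1$. Given an integer $n$ and a finitely supported random vector $\boldsymbol\xi\in[-1,1]^N$ with mean zero, it is NP-hard to distinguish the following cases.*

*(Yes) Some $\mathbf y\in\Delta_N$ with $\|\mathbf y\|_0\le n$ satisfies $\boldsymbol\xi^\top\mathbf y=0$ almost surely.*

*(No) Every $\mathbf y\ge0$ with $\|\mathbf y\|_0\le Mn$ satisfies*
$$\mathbb E(\boldsymbol\xi^\top\mathbf y)^2\ge(1-3\epsilon)\frac{\|\mathbf y\|_1^2}{n+\|\mathbf y\|_0}.$$

*This remains true when $n$ is required to exceed any fixed constant.*

The proof is in Appendix A.2. We now make every additional position in these assets costly.

Apply the lemma with $M=8/\epsilon$. Let $K$ be the least integer for which the number $u$ in (7), with $j=j(K)$, satisfies $u\ge n/\epsilon$. Set
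$$\bar u=\lceil u\rceil,\qquad \beta=\frac{LK}{\mu\bar u^2}\le\frac13,\qquad \eta=\epsilon\mu .$$
The market has three kinds of assets.

| Kind | Number | Current weight of each | Predicted return $q_i$ |
|---|---|---|---|
| New | $N$ | $0$ | $0$ |
| Legacy | $K-1$ | $\beta/(K-1)$ | $-\eta$ |
| Declining | $1$ | $1-\beta$ | $-\eta-\mu$ |

Extend $\boldsymbol\xi$ by zero to the last two kinds, and put $\Sigma=L\,\mathbb E\boldsymbol\xi\boldsymbol\xi^\top$. Then $\Sigma_{ii}\le L$ and $\hat{\mathbf w}\in\Omega_K$.

The declining asset supplies capital $1-\beta$ to be reinvested. Once the holding limit is reached, each new asset displaces a legacy asset at a cost of about $\mu\beta/K$. The maximization in (6) balances these two effects, and for $j=0$ it gives $\beta=1/3$.

**Proposition 3.6.** *Put $f_0=\eta\beta+\mu(1-\beta)$. For all sufficiently large $n$, the Yes case gives*
$$f_K^*\le f_0+2\epsilon\,\mathcal E_L(K,j),$$
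*and the No case gives*
$$f_{K+j}^*\ge f_0+(1-9\epsilon)\,\mathcal E_L(K,j).$$

The proof is in Appendix A.3.

## 4. A Matching Algorithm

The algorithm needs only the following property of the loss.

**(C)** The function $g$ is convex on $\Delta_m$, and we are given $\Sigma\succeq0$ with $\Sigma_{ii}\le L$ such that $g(\mathbf w)-\mathbf w^\top\Sigma\mathbf w$ is concave on $\Delta_m$.

Loss (4) clearly satisfies (C). Loss (5) satisfies it with $L=R^2/(2(1-R)^2)$, as shown in Appendix A.7.

### 4.1. A Convex Surrogate

We assign each asset a fractional number $\pi_i$ of positions. For an integer $2\le r\le K-2$, let $L_r=L(r+1)/(r-1)$ and define
$$\Phi(\mathbf w,\boldsymbol\pi)=g(\mathbf w)+L_r\sum_i\frac{w_i^2}{\pi_i}+\mu\sum_i\big(w_i-\min\{\pi_i,1\}\hat w_i\big)_+.$$
This function is jointly convex. The surrogate problem is
$$\min\Big\{\Phi(\mathbf w,\boldsymbol\pi):\ \mathbf w\in\Delta_m,\ \ \pi_i\ge\tfrac1m,\ \ \sum_i\pi_i\le K+j-r\Big\}. \tag{8}$$

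The next inequality compares (8) with $f_K^*$ and is the source of the sharp constant. Terms with $w_i=0$ are read as zero.

**Lemma 4.1.** *Let $L>0$ and $\mu,j\ge0$. For every $\mathbf w\in\Delta_K$ there is $\boldsymbol\pi\in\mathbb R_+^K$ with $\sum_i\pi_i\le K+j$ and*
$$\sum_{i=1}^K\left[\frac{Lw_i^2}{\pi_i}+\mu w_i(1-\pi_i)_+\right]\le\mathcal E_L(K,j)+\frac LK .$$

The proof is in Appendix A.4.

### 4.2. Rounding and Error Analysis

Given a feasible point of (8), discard the assets with $w_i=0$. For the others, put $z_i=\min\{\pi_i,1\}$ and $b_i=w_i/z_i$. We keep $\mathbf b$ fixed and round $\mathbf z$ using the potential
$$\Psi(\mathbf z)=g(\mathbf b\circ\mathbf z)+L_r\sum_ib_i^2z_i(1-z_i)+\mu\sum_iz_i(b_i-\hat w_i)_+,$$
where $\circ$ denotes the entrywise product.

---

**Algorithm 1** Surrogate rounding for problem (1)

1. Solve (8), and form $\mathbf b$ and $\mathbf z$.
2. While $F=\{i:0<z_i<1\}$ has more than $r$ elements:
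   - Compute an orthogonal basis of $\{\mathbf d\in\mathbb R^F:\sum_id_i=\sum_id_i/b_i=0\}$.
   - Choose the basis vector $\mathbf d$ with the smallest $\mathbf d^\top\Sigma\mathbf d/\|\mathbf d\|_2^2$.
   - Intersect the line $z_i(s)=z_i+sd_i/b_i$ with the unit cube, and move to the endpoint with smaller $\Psi$.
3. Return $\mathbf b\circ\mathbf z$.

---

**Lemma 4.2.** *Under (C), steps 2 and 3 turn any feasible point $(\mathbf w,\boldsymbol\pi)$ of (8) into a portfolio $\mathbf w'\in\Omega_{K+j}$ with $f(\mathbf w')\le\Phi(\mathbf w,\boldsymbol\pi)$. They use at most $m$ iterations.*

**Theorem 4.3.** *Consider loss (4) or (5), satisfying (C) with $L>0$. Let $\lambda\ge0$ and $\tau>0$, and let $j\ge0$ and $2\le r\le K-2$ be integers. In time polynomial in the input size and $\log(1/\tau)$, Algorithm 1 finds $\mathbf w'\in\Omega_{K+j}$ with*
$$f(\mathbf w')-f_K^*\le\frac{r+1}{r-1}\cdot\frac{K}{K-r-1}\left(\mathcal E_L(K,j)+\frac LK\right)+\frac{\mu(r+1)}K+\tau .$$

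The proofs are in Appendices A.5 and A.6.

## 5. Concluding Remarks

Assuming $\mathrm P\ne\mathrm{NP}$, we have found the best polynomial-time additive guarantee for sparse mean–variance TCO, for fixed $L,\lambda>0$ and large $K$. Its order $K^{-1/2}$ requires both risk and transaction costs. Without risk the problem is exactly solvable, and without costs the error is $O(1/K)$.

The lower bound is a worst-case statement and does not describe typical markets or small fixed $K$. The exact constant for the logarithmic loss at a fixed $R$ remains open.

# A. Theoretical Analysis

## A.1. Notation and Preliminaries

**The threshold.** Substituting $\beta=LK/(\mu v^2)$ into (6) gives
$$\varphi(v)=L\left(\frac2v-\frac{2LK}{\mu v^3}-\frac j{v^2}\right).$$
The derivative has the sign of $3LK/\mu+jv-v^2$. Hence the maximum over $v>0$ is attained at the number $u$ in (7), which satisfies $u^2-ju=3LK/\mu$. The corresponding $\beta$ is at most $1/3$, so it is feasible in (6). This proves (7).

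Write $\mathcal E=\mathcal E_L(K,j)$. Since $0\le j\le u$,
$$\frac Lu\le\mathcal E\le\frac{4L}{3u}. \tag{9}$$
The negative terms of $\varphi$ shrink in magnitude as $v$ grows. Therefore $\bar u=\lceil u\rceil$ satisfies
$$\varphi(\bar u)\ge\mathcal E-\frac{2L}{u\bar u}. \tag{10}$$
The formula $\mathcal E=\max_{v>0}\varphi(v)$ also shows that $\mathcal E_L/L$ is nonincreasing in $L$.

**Label Cover.** An instance is a bipartite multigraph with sides $U,V$ and a map $P_e:[k]\to[k]$ for each edge. A labeling $\ell$ satisfies $e=(v,v')\in U\times V$ if $P_e(\ell(v))=\ell(v')$. We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; see Feige, 1998, for the regular form).

**Theorem A.1.** *For every $\delta_0>0$ there is $k$ such that, on biregular instances, it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a $\delta_0$ fraction of them.*

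We may assume that both sides have the same size and degree. To arrange this, take $|V|$ copies of each left vertex and $|U|$ copies of each right vertex, and repeat each edge between all pairs of copies of its endpoints. Labelings lift to the copies. Conversely, choosing a random copy of each vertex preserves the satisfied fraction in expectation. The optimal fraction is therefore unchanged.

## A.2. Proof of Lemma 3.5

Choose an integer $H$ and then $\delta_0>0$ such that
$$2M/H+H^2\delta_0\le\epsilon^3/5 .$$
Take a $d$-regular instance from Theorem A.1 with $n$ vertices in total. Instances with bounded $n$ can be solved by enumeration, so we may assume that $n$ is large. Decompose the edges into $d$ perfect matchings, which takes polynomial time.

There is one coordinate for each vertex–label pair, so $N=nk$. Generate $\boldsymbol\xi$ as follows.

- With probability $1-\epsilon$, choose one of the matchings uniformly, and choose pairwise independent uniform signs $s_{e,l}$. For every edge $e=(v,v')$ of the matching and every label $l$, put $\xi_{v,l}=s_{e,P_e(l)}$ and $\xi_{v',l}=-s_{e,l}$.
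- With probability $\epsilon$, choose pairwise independent uniform signs $s_v$, with average $\bar s$. Put $\xi_{v,l}=(s_v-\bar s)/2$ at every vertex.

The nonconstant columns of a Sylvester–Hadamard matrix supply such signs on a sample space of polynomial size. Clearly $\mathbb E\boldsymbol\xi=0$ and $\boldsymbol\xi\in[-1,1]^N$.

By homogeneity, it suffices to consider $\mathbf y\in\Delta_N$. Write $Y_v=\sum_ly_{v,l}$. Pairwise independence gives
$$\mathbb E(\boldsymbol\xi^\top\mathbf y)^2=(1-\epsilon)Q_1+\frac\epsilon4Q_2,$$
where
$$Q_1=\frac1d\sum_{e=(v,v')}\sum_{l'}\Big(\sum_{l:P_e(l)=l'}y_{v,l}-y_{v',l'}\Big)^2,\qquad Q_2=\sum_v\Big(Y_v-\frac1n\Big)^2.$$

If a labeling satisfies all edges, put weight $1/n$ on each chosen label. Then $Q_1=Q_2=0$, which is the Yes case.

Now suppose that every labeling satisfies at most a $\delta_0$ fraction of the edges, and let $t=\|\mathbf y\|_0\le Mn$. If $Q_2>4/(\epsilon n)$, the second moment exceeds $1/n$ and we are done. Otherwise,
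$$\sum_vY_v^2=\frac1n+Q_2\le\frac5{\epsilon n}. \tag{11}$$

Call $\{l:y_{v,l}>0\}$ the list of $v$. Call an edge *linked* if some pair of labels from the lists of its endpoints satisfies it, and let $\zeta$ be the fraction of linked edges.

At most $Mn/H$ vertices have lists longer than $H$. They touch at most a $2M/H$ fraction of the $dn/2$ edges. Choosing a random label from each nonempty list satisfies every other linked edge with probability at least $H^{-2}$. Thus $\zeta\le2M/H+H^2\delta_0\le\epsilon^3/5$.

Let $c_v$ be the fraction of edges at $v$ that are not linked. Then $\sum_v(1-c_v)=\zeta n$. By Cauchy–Schwarz and (11),
$$\sum_v(1-c_v)Y_v\le\sqrt{\zeta n\cdot\frac5{\epsilon n}}\le\epsilon .$$

On an edge that is not linked, one of the two terms in each square of $Q_1$ vanishes. Since $\mathbf y\ge0$, the sum over $l'$ for this edge is at least $\sum_l(y_{v,l}^2+y_{v',l}^2)$. Therefore
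$$Q_1\ge\sum_{v,l}c_vy_{v,l}^2\ge\sum_{v,l}(c_vy_{v,l})^2\ge\frac1t\Big(\sum_vc_vY_v\Big)^2\ge\frac{(1-\epsilon)^2}t .$$
The second moment is thus at least $(1-\epsilon)^3/t\ge(1-3\epsilon)/(n+t)$. ∎

## A.3. Proof of Proposition 3.6

As a function of $K$, the number $u$ has bounded increments, is at least $\sqrt{3LK/\mu}$, and is $o(K)$. Hence the chosen $K$ is $O(n^2)$ and tends to infinity with $n$. In particular, the market has polynomial size. For large $n$, using (9),
$$\frac n\epsilon\le\bar u\le\frac{2n}\epsilon,\qquad n\le K-1,\qquad \frac L{\bar u}\le\mathcal E\le\min\Big\{\frac{2L}{\bar u},\ \epsilon^2\mu\Big\}. \tag{12}$$

For $\mathbf w\in\Delta_m$, let $\mathbf y$ be its restriction to the new assets and let $w_0$ be its weight on the declining asset. Define
$$D=\sum_{i\text{ legacy}}(\hat w_i-w_i)_+,\qquad Z=w_0+\sum_{i\text{ legacy}}(w_i-\hat w_i)_+.$$
Then
$$\|\mathbf y\|_1=1-\beta+D-Z,\qquad -\mathbf q^\top\mathbf w=\eta(\beta-D+Z)+\mu w_0 .$$
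By (2), the transaction cost is $\mu D+\mu(1-\beta-w_0)_+$. Adding the terms yields
$$f(\mathbf w)-f_0\ge\epsilon\mu Z+(1-\epsilon)\mu D+L\,\mathbb E(\boldsymbol\xi^\top\mathbf y)^2, \tag{13}$$
with equality when $w_0=0$. All three terms on the right are nonnegative.

**Yes case.** Sell the declining asset and $n$ legacy assets, and invest the proceeds in the perfect hedge. The resulting portfolio is $K$-sparse, has zero variance, and has $Z=0$. Its excess over $f_0$ is at most
$$\mu D=\frac{\mu\beta n}{K-1}\le\frac{2nL}{\bar u^2}\le2\epsilon\mathcal E. \tag{14}$$

**No case.** Let $\mathbf w\in\Omega_{K+j}$ and $t=\|\mathbf y\|_0$. At most $K+j-t$ legacy assets are held, so at least $t-j-1$ are sold completely. Since $\mu\beta/K=L/\bar u^2$,
$$\mu D\ge\frac{L(t-j-1)_+}{\bar u^2}. \tag{15}$$
We distinguish three cases.

1. If $Z>\epsilon$, then (13) and (12) give $f(\mathbf w)-f_0\ge\epsilon^2\mu\ge\mathcal E$.

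2. If $t>Mn$, then $t\ge4\bar u+1$ by (12). Since $j\le\bar u$, inequalities (13) and (15) give $f(\mathbf w)-f_0\ge3(1-\epsilon)L/\bar u\ge\mathcal E$.

3. Otherwise $\|\mathbf y\|_1\ge1-\beta-\epsilon>0$, and Lemma 3.5 applies. By the arithmetic–geometric mean inequality,
$$\begin{aligned}
f(\mathbf w)-f_0&\ge(1-3\epsilon)L\left[\frac{(1-\beta-\epsilon)^2}{t+n}+\frac{t+n}{\bar u^2}-\frac{j+n+1}{\bar u^2}\right]\\
&\ge(1-3\epsilon)\left[\varphi(\bar u)-\frac{2\epsilon L}{\bar u}-\frac{(n+1)L}{\bar u^2}\right].
\end{aligned}$$
Here $(n+1)/\bar u\le2\epsilon$ and $1/u\le\epsilon$. By (10) and (12), the last bracket is at least $\mathcal E-6\epsilon L/\bar u\ge(1-6\epsilon)\mathcal E$.

In every case, $f(\mathbf w)-f_0\ge(1-9\epsilon)\mathcal E$. ∎

## A.4. Proof of Lemma 4.1

The left side is a closed convex function of $\boldsymbol\pi$ on a compact set, and $\pi_i=1/2$ is strictly feasible. By Lagrangian duality, its minimum is attained and equals
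$$\sup_{\nu\ge0}\Big\{\sum_ih_\nu(w_i)-\nu j\Big\},\qquad h_\nu(w)=\inf_{\pi\ge0}\Big\{\frac{Lw^2}\pi+\mu w(1-\pi)_++\nu(\pi-1)\Big\}.$$
The value at $\nu=0$ is zero, so fix $\nu>0$. We claim that for every $w\ge0$, with $\beta=Kw$,
$$Kh_\nu(w)+2(1-\beta)\sqrt{L\nu}-\nu j\le\frac LK+\mathcal E_L(K,j). \tag{16}$$
The numbers $Kw_i$ have average $1$. Averaging (16) over $w_1,\dots,w_K$ therefore cancels the middle term and proves the lemma.

**Case $\beta>1$.** Take $\pi=1+(w-1/K)\sqrt{L/\nu}$. By Cauchy–Schwarz,
$$\frac{w^2}{\pi}\le\frac1{K^2}+\frac{(w-1/K)^2}{\pi-1}.$$
Hence $h_\nu(w)\le L/K^2+2(w-1/K)\sqrt{L\nu}$. The left side of (16) is then at most $L/K$, which suffices because $\mathcal E_L(K,j)\ge0$.

**Case $\beta\le1$.** Put $\sigma=\max\{\nu-\mu w,\,Lw^2\}>0$, and take $\pi=w\sqrt{L/\sigma}\le1$. Either $\sigma=\nu-\mu w$ or $\pi=1$. In both situations,
$$h_\nu(w)\le w\sqrt{L\sigma}-(\nu-\mu w)(1-\pi)=2w\sqrt{L\sigma}-\sigma .$$
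Let $\nu'=\min\{\nu,\mu w\}$, and write $\nu'=\mu\beta'/K$ with $0\le\beta'\le\beta$. Since $\nu'\le\nu\le\nu'+\sigma$, we have $\sqrt\nu\le\sqrt{\nu'}+\sqrt\sigma$. The left side of (16) is therefore at most
$$\big[2\sqrt{L\sigma}-K\sigma\big]+\big[2(1-\beta')\sqrt{L\nu'}-\nu'j\big].$$
The first bracket is at most $L/K$. The second is at most $\mathcal E_L(K,j)$ by (6). ∎

## A.5. Proof of Lemma 4.2

Initially $\mathbf b\circ\mathbf z=\mathbf w$ and $z_i(b_i-\hat w_i)_+=(w_i-z_i\hat w_i)_+$. Moreover, $b_i^2z_i(1-z_i)\le w_i^2/\pi_i$: the left side is zero if $\pi_i\ge1$, and otherwise $b_i^2z_i=w_i^2/\pi_i$. Thus $\Psi(\mathbf z)\le\Phi(\mathbf w,\boldsymbol\pi)$.

Consider an iteration with $p=|F|\ge r+1$. The subspace in step 2 has dimension at least $p-2\ge1$. Since $\Sigma\succeq0$, the Rayleigh quotients of an orthogonal basis of it sum to at most $\sum_{i\in F}\Sigma_{ii}\le pL$. The chosen direction therefore satisfies
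$$\mathbf d^\top\Sigma\mathbf d\le\frac{pL}{p-2}\|\mathbf d\|_2^2\le L_r\|\mathbf d\|_2^2 .$$

The move preserves $\sum_iz_i$ and $\sum_ib_iz_i=1$. By (C), the function $s\mapsto\Psi(\mathbf z(s))$ is a concave function plus $s^2(\mathbf d^\top\Sigma\mathbf d-L_r\|\mathbf d\|_2^2)$. It is therefore concave, and the better endpoint does not increase $\Psi$. At that endpoint another coordinate becomes $0$ or $1$, so there are at most $m$ iterations.

At termination, at most $K+j-r$ coordinates equal $1$ and at most $r$ are fractional. Hence $\mathbf w'=\mathbf b\circ\mathbf z\in\Omega_{K+j}$. Finally, $(b_iz_i-\hat w_i)_+\le z_i(b_i-\hat w_i)_+$, so (2) gives $f(\mathbf w')\le\Psi(\mathbf z)$. ∎

## A.6. Proof of Theorem 4.3

Let $\mathbf w^*$ solve (1). Apply Lemma 4.1 to $K$ coordinates containing its support, and extend the resulting $\boldsymbol\pi^*$ by zero. Set
$$\theta=1-\frac{r+1}K,\qquad \pi_i=\theta\pi_i^*+\frac1m .$$
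Then $\sum_i\pi_i\le\theta(K+j)+1\le K+j-r$, so $(\mathbf w^*,\boldsymbol\pi)$ is feasible in (8).

For $w\ge0$ and $0\le z\le1$, the identity $w-z\hat w=z(w-\hat w)+(1-z)w$ gives
$$(w-z\hat w)_+\le(w-\hat w)_++(1-z)w.$$
Also, $(1-\pi_i)_+\le(1-\theta)+(1-\pi_i^*)_+$. Consequently,
$$\begin{aligned}
\Phi(\mathbf w^*,\boldsymbol\pi)&\le f_K^*+\frac{L_r}\theta\sum_i\frac{(w_i^*)^2}{\pi_i^*}+\mu\sum_iw_i^*(1-\pi_i^*)_++\mu(1-\theta)\\
&\le f_K^*+\frac{L_r}{L\theta}\Big(\mathcal E_L(K,j)+\frac LK\Big)+\frac{\mu(r+1)}K .
\end{aligned}$$
Lemma 4.2 now gives the stated bound, apart from numerical error.

Problem (8) minimizes a convex function over an explicit bounded polytope. Since $\pi_i\ge1/m$, its Lipschitz constant has polynomial bit length. The ellipsoid method therefore finds a feasible rational point within $\tau/2$ of the optimum in polynomial time (Grötschel et al., 1988).

In the rounding, an unnormalized rational orthogonal basis is computed from $F$ and $\mathbf b$ alone. Once the direction and the coordinate that reaches the boundary are chosen, the update of $\mathbf z$ is an affine map whose coefficients have polynomial bit length. A composition of at most $m$ such maps also has polynomial bit length. Evaluating $\Psi$ at each endpoint to accuracy $\tau/(4m)$ adds at most $\tau/2$ to the total error. ∎

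## A.7. Proofs of Theorems 3.2 and 3.3 and Corollary 3.4

**Theorem 3.2.** For (i), apply Theorem 4.3 with $r=\lceil\log_2K\rceil$ and $\tau=1/K$. By (7) and (9), $\mathcal E_L(K,j)=\Omega(K^{-\max\{1/2,a\}})$. Since $a<1$, we have $(\log K)/K=o(\mathcal E_L(K,j))$. The error is thus at most $(1+o(1))\mathcal E_L(K,j)$, uniformly over instances.

For (ii), choose a rational $\epsilon<\delta/11$ and run the assumed algorithm on the market of Section 3.2. Take $n$ large enough that $K\ge K_0$ and Proposition 3.6 applies. In the Yes case, the returned value is at most $f_0+(1-\delta+2\epsilon)\mathcal E$. In the No case, it is at least $f_0+(1-9\epsilon)\mathcal E$. These bounds differ by $(\delta-11\epsilon)\mathcal E>0$. Evaluating the output therefore decides the NP-hard problem of Lemma 3.5. ∎

**Theorem 3.3.** If $\mathbf 1^\top\mathbf d=0$, the second derivative of (5) along $\mathbf d$ is
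$$\mathbb E\frac{(\mathbf x^\top\mathbf d)^2}{(\mathbf x^\top\mathbf w)^2}\le\frac{\mathbb E\big((\mathbf x-\mathbf 1)^\top\mathbf d\big)^2}{(1-R)^2}.$$
Thus (C) holds with $\Sigma=\mathbb E(\mathbf x-\mathbf 1)(\mathbf x-\mathbf 1)^\top/(2(1-R)^2)$, and the upper bound follows as above.

For the lower bound, put $L_-=R^2/(2(1+R)^2)$. Choose $\epsilon$ small enough that $\eta=\epsilon\mu$ satisfies $\mu+\eta\le R$. Set $\rho=R-\eta$ and $L=\rho^2/(2(1+R)^2)$. Build the market of Section 3.2 with this $L$, and denote its mean–variance objective by $f$. Define the price relatives
$$\mathbf x=(1+\eta\beta)\mathbf 1+\mathbf q+\rho\boldsymbol\xi\in[1-R,1+R]^m,$$
and let $\tilde f$ be the corresponding objective with loss (5).

For $|s|\le R$, we have $-\log(1+s)\ge-s+s^2/(2(1+R)^2)$. Apply this to $s=\mathbf x^\top\mathbf w-1$. Since $\mathbb E\boldsymbol\xi=0$, we have $\mathbb Es^2\ge\rho^2\,\mathbb E(\boldsymbol\xi^\top\mathbf w)^2$, and hence $\tilde f\ge f-\eta\beta$. In the No case, it follows that
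$$\tilde f\ge\mu(1-\beta)+(1-9\epsilon)\mathcal E_L(K,j)\quad\text{on }\Omega_{K+j}.$$

For the Yes portfolio of Appendix A.3, $s=\eta D\ge0$ almost surely, so its logarithmic loss is nonpositive. By (14), its objective value is at most $\mu(1-\beta)+2\epsilon\mathcal E_L(K,j)$.

Finally, $\mathcal E_L\ge(L/L_-)\mathcal E_{L_-}$ by Appendix A.1, and $L/L_-\to1$ as $\epsilon\to0$. For small $\epsilon$, the gap $(1-11\epsilon)\mathcal E_L$ therefore exceeds $(1-\delta/2)\mathcal E_{L_-}$. An algorithm with error $(1-\delta)\mathcal E_{L_-}$ would distinguish the two cases. ∎

**Corollary 3.4.** Given $\mathbf w\in\Delta_m$, put $p=1-\|\mathbf w\|_{(K)}$. Move all weight outside its $K$ largest entries to its largest entry. This produces $\mathbf w'\in\Omega_K$ in polynomial time, with $\|\mathbf w'-\mathbf w\|_2\le\sqrt2\,p$. Hence
$$f(\mathbf w')\le f(\mathbf w)+\sqrt2L_fp\le f_c(\mathbf w).$$
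Since $f_c=f$ on $\Omega_K$, the two minimum values agree. Any additive guarantee for (3) therefore yields the same guarantee for (1), and the lower bounds apply. ∎
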